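\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1.}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Pfaffian Multicritical Edges]{Pfaffian Multicritical Edges: the Symplectic Higher Airy Process Exists Exactly in Orders Two and Four}
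\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the symplectic (Pfaffian) analogue of the higher Airy point process of even order $p$ exists if and only if $p=2$ or $p=4$.
For $p=4$ we obtain it as an edge scaling limit of Pfaffian Schur measures specialised at powers of a Laguerre--P\'olya function with no zeros in the closed unit disc.
In this class the edge passes from GSE to GUE statistics through a quartic point, and the crossover is governed by the second member of the Painlev\'e II hierarchy.
For $p\ge6$ we show that a Janossy density takes negative values.
Hence Pfaffian Schur weights with analytic $p$-multicritical Miwa variables, $p\ge 6$, are not probability measures at large scale.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The first rows of a large random partition of linear size $L$ typically fluctuate on the scale $L^{1/3}$, with the statistics of the largest eigenvalues of a random matrix.
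The Plancherel measure leads to the Gaussian Unitary Ensemble (GUE) \cite{BDJ}.
Its counterparts for involutions lead to the orthogonal and symplectic ensembles (GOE and GSE) \cite{BR,TW}, whose edge limits are \emph{Pfaffian} rather than determinantal.

The unitary class is the first member of an infinite family.
For each even $p$, the Miwa variables of a Schur measure \cite{Ok} can be tuned so that the exponent becomes $1/(p+1)$ and the edge is described by the determinantal \emph{$p$-Airy process}.
This was found by Betea, Bouttier and Walsh \cite{BBW} and by Kimura and Zahabi \cite{KZ}, following work on trapped fermions \cite{LMS}.
Aida and Kimura \cite{AK} recently carried out the same tuning for the shifted Schur measure, which is a Pfaffian point process.
They showed that the Pfaffian structure is lost at the edge, as Matsumoto \cite{Mat} had found for $p=2$.
This raises the question of whether a multicritical edge can remain Pfaffian.

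There is a natural candidate, obtained by putting the $p$-Airy function into the GSE kernel.
Krajenbrink \cite{Kra} showed that the algebraic identities of the GSE survive such a substitution.
The difficulty is positivity.
Multicritical Schur and shifted Schur weights are squares, whereas the weights of the \emph{Pfaffian Schur measure} \cite{Rai,BoR} are linear in a Schur function.
The latter measure is usually studied for Schur-positive specialisations, and the multicritical specialisations of \cite{BBW} are not of this kind; see also the negative weights met in \cite{BS}.
We settle the positivity question for every $p$.

\subsubsection*{Summary of results}
For $p=2m$ and $\tau\in\R$, put
\[
S_p(z)=(-1)^{m+1}\frac{z^{p+1}}{p+1},\qquad S_{4,\tau}(z)=\tau\frac{z^3}{3}-\frac{z^5}{5}.
\]
For $S$ one of these polynomials, define
\begin{gather}
B(x,y)=\iint_{(1+\ii\R)^2}\frac{z-w}{z+w}\,e^{S(z)+S(w)-xz-yw}\frac{\dd z}{4\pi\ii z}\frac{\dd w}{4\pi\ii w},\label{eq:B}\\
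\rho^S_n(x_1,\dots,x_n)=\Pf\left[\begin{pmatrix}\partial_x\partial_yB&\partial_xB\\ \partial_yB&B\end{pmatrix}(x_i,x_j)\right]_{i,j=1}^n.\label{eq:rhoS}
\end{gather}
The factor $(z-w)/(z+w)$ is the neutral fermion propagator which also underlies \cite{AK}.
If a point process with correlation functions \eqref{eq:rhoS} exists, we denote it by $\mathcal A_S$.
We call $\mathcal A_{S_p}$ the \emph{symplectic $p$-Airy process}.
For $p=2$ it is the GSE edge process, normalised as in \cite{BBCS}.

We give a partition $\nu$ a weight proportional to the Schur function $s_{\nu\cup\nu}(t)$, where $\nu\cup\nu=(\nu_1,\nu_1,\nu_2,\nu_2,\dots)$ and $t=(t_1,t_2,\dots)$ are the Miwa variables.
We write
\[
H(z)=\exp\sum_{k\ge1}t_kz^k,\qquad D(\theta)=2\sum_{k\ge1}kt_k\cos k\theta .
\]

\begin{theorem}[Theorem~\ref{thm:edge}]
Let $H\not\equiv1$ be a Laguerre--P\'olya function with no zeros in $|z|\le1$.
For every positive integer $L$, the weights $s_{\nu\cup\nu}(Lt)$ define a probability measure.
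As $L\to\infty$, the first rows of $\nu$, centred and scaled, converge jointly to the largest points of one of three processes:
\begin{enumerate}[label=(\alph*)]
\item the GSE edge process, on the scale $L^{1/3}$, if $D$ has one quadratic maximum on the circle;
\item the symplectic $4$-Airy process, on the scale $L^{1/5}$, if $D$ has one quartic maximum;
\item the GUE edge process, on the scale $L^{1/3}$, if $D$ has two maxima.
\end{enumerate}
No other case occurs.
A critical window around (b) produces $\mathcal A_{S_{4,\tau}}$ for every $\tau\in\R$.
\end{theorem}

The processes in the window give a continuous passage from a Pfaffian edge to a determinantal one.

\begin{theorem}[Theorem~\ref{thm:quartic}]
The largest point of $\mathcal A_{S_{4,\tau}}$ has the distribution function
\[
\cosh\Big(\frac12\int_s^\infty q(x)\,\dd x\Big)\exp\Big(-\frac12\int_s^\infty(x-s)q(x)^2\,\dd x\Big),
\]
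where $q$ solves the second equation of the Painlev\'e II hierarchy.
After rescaling, $\mathcal A_{S_{4,\tau}}$ tends to the GSE edge process as $\tau\to+\infty$ and to the GUE edge process as $\tau\to-\infty$.
For finite $\tau$ it is not determinantal with a continuous Hermitian kernel.
\end{theorem}

The functions $\rho_n^{S_p}$ are edge limits of signed Pfaffian Schur weights for every even $p$ (Proposition~\ref{prop:limit}).
Nevertheless, unlike the unitary family, the symplectic family stops at $p=4$.

\begin{theorem}[Theorem~\ref{thm:nogo}]
For even $p\ge6$, no point process has the correlation functions $\rho_n^{S_p}$.
Consequently, if $t$ is analytic and $p$-multicritical, some weight $s_{\nu\cup\nu}(Lt)$ is negative for every sufficiently large $L$.
\end{theorem}

This statement concerns the kernel \eqref{eq:B}; we make no claim about Pfaffian kernels of a different form.
To find the negative sign, we empty a half-line $(s,\infty)$ with $s\to-\infty$ and place a cluster of points inside it.
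For $p\ge6$ there is a position at which two unrelated saddle points compete.
There, positivity would force a Pick function to agree with two different branches of the logarithm.

We rely on the classical Wronskian formulas for KdV tau functions, on an identity for Hankel operators recorded in \cite{Kra}, and on the Painlev\'e asymptotics of Cafasso, Claeys and Girotti \cite{CCG}.
Each is stated where it is used.

\subsubsection*{Organisation of the paper}
Section~\ref{sec:measure} establishes the positivity of the weights and recalls their Pfaffian structure.
Section~\ref{sec:edge} contains the edge scaling limits and the first two theorems.
Section~\ref{sec:nogo} proves the third, using a description of saddle points given in Appendix~\ref{app}.

\section{Pfaffian Schur Measures and Their Positivity}\label{sec:measure}

We call $t$ \emph{analytic} if $\sum t_kz^k$ converges in a disc of radius larger than $1$.
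The Schur functions are $s_\lambda(t)=\det[h_{\lambda_i-i+j}]$, where $H(z)=\sum h_kz^k$.
For analytic $t$, the Cauchy identity gives $\sum_\lambda|s_\lambda(t)|^2R^{2|\lambda|}<\infty$ for some $R>1$.
Thus $\sum_\lambda|s_\lambda(t)|$ converges, and Littlewood's identity \cite[I.5]{Mac} reads
\[
Z(t)\coloneqq\sum_\nu s_{\nu\cup\nu}(t)=\exp\sum_{k\ge1}\Big(\frac k2t_k^2-t_{2k}\Big).
\]
For real analytic $t$ we set $\mathbb W(\nu;t)=s_{\nu\cup\nu}(t)/Z(t)$.
This is a signed measure of total mass $1$.

The \emph{Laguerre--P\'olya class}, normalised by $H(0)=1$, consists of the functions
\begin{equation}\label{eq:LP}
H(z)=e^{\gamma z-\delta z^2}\prod_j(1+\beta_jz)e^{-\beta_jz},\qquad \gamma,\beta_j\in\R,\quad\delta\ge0,\quad\sum_j\beta_j^2<\infty.
\end{equation}
They are the locally uniform limits of real-rooted polynomials with constant term $1$.

\begin{proposition}\label{prop:pos}
If $H$ has the form \eqref{eq:LP}, then $s_{\nu\cup\nu}(t)\ge0$ for all $\nu$.
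\end{proposition}

\begin{proof}
By continuity we may take $H(z)=\prod_{j=1}^M(1+\beta_jz)$.
Then $s_{\nu\cup\nu}(t)=s_\mu(\beta_1,\dots,\beta_M)$, where the conjugate partition $\mu=(\nu\cup\nu)'$ has even parts.
This vanishes if $\mu$ has more than $M$ parts.
Otherwise, let $V_\mu$ be the corresponding irreducible representation of $GL_M$.
The diagonal matrix coefficient of its unit highest weight vector is $X\mapsto\prod_k(\det X_{[k]})^{\mu_k-\mu_{k+1}}$, where $X_{[k]}$ is the leading $k\times k$ block.
By Schur's lemma,
\[
\frac{s_\mu(\beta)}{\dim V_\mu}=\int_{U(M)}\prod_{k=1}^M\big(\det(U\operatorname{diag}(\beta)U^*)_{[k]}\big)^{\mu_k-\mu_{k+1}}\dd U .
\]
The minors are real and the exponents are even.
\end{proof}

The proposition may well be folklore.
For one-row $\mu$ it is Hunter's inequality \cite{Hun}.
For $H=e^{\gamma z-\delta z^2}$ it is the Krein--Adler sign property of Wronskians of Hermite polynomials \cite{Adl,KS}.
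Its use here is that the class \eqref{eq:LP} contains multicritical points.

We encode $\nu$ by the set $X(\nu)=\{\nu_i-2i\}_{i\ge1}$.
For distinct integers $k_1,\dots,k_n$, let $\rho(k_1,\dots,k_n;t)$ be the total weight of the $\nu$ for which $X(\nu)$ contains them all.
The next formula goes back to \cite{Rai,BoR}; we include a proof which makes no use of positivity.

\begin{proposition}\label{prop:Pf}
Let $t$ be real and analytic, and let $(\ell_1,\dots,\ell_{2n})=(k_1+1,k_1,\dots,k_n+1,k_n)$.
Then $\rho(k_1,\dots,k_n;t)=\Pf[K(\ell_i,\ell_j)]_{i,j=1}^{2n}$, where
\begin{equation}\label{eq:K}
K(k,l)=\frac1{(2\pi\ii)^2}\oint\!\!\oint\frac{z-w}{zw-1}\,\frac{\mathbb J(z)\mathbb J(w)}{z^kw^l}\,\frac{\dd z\,\dd w}{(z^2-1)(w^2-1)},\qquad\mathbb J(z)=\frac{H(z)}{H(1/z)},
\end{equation}
and the contours are circles of radius slightly larger than $1$.
\end{proposition}

\begin{proof}
Put $\alpha_i=\ell_i+i$, and consider the Jacobi--Trudi determinant $s_{(\alpha,\mu\cup\mu)}$.
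Its rows come in adjacent pairs.
Either two rows coincide, or an even permutation turns it into $s_{\nu\cup\nu}$ with $X(\nu)\supset\{k_1,\dots,k_n\}$.
Each such $\nu$ arises from exactly one $\mu$, so $Z\rho=\sum_\mu s_{(\alpha,\mu\cup\mu)}$.

Write $[u]=(u^k/k)_{k\ge1}$.
By Bernstein's formula \cite[I.5]{Mac}, $s_{(\alpha,\lambda)}(t)$ is the coefficient of $z^\alpha$ in
\[
\prod_{i<j}(1-z_j/z_i)\prod_iH(z_i)\;s_\lambda\Big(t-\sum_i[1/z_i]\Big).
\]
The sum over $\lambda=\mu\cup\mu$ converges uniformly on the contours.
It replaces the last factor by $Z(t)\prod_iH(1/z_i)^{-1}\prod_{i\le j}(1-1/(z_iz_j))^{-1}$.
Therefore
\[
\rho=\oint\!\cdots\!\oint\prod_{i<j}\frac{z_i-z_j}{z_iz_j-1}\prod_i\frac{\mathbb J(z_i)z_i^{-\ell_i}\,\dd z_i}{2\pi\ii(z_i^2-1)}.
\]
We conclude by Schur's identity $\prod_{i<j}\frac{u_i-u_j}{u_i+u_j}=\Pf\big[\frac{u_i-u_j}{u_i+u_j}\big]$ with $u_i=\frac{z_i-1}{z_i+1}$.
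\end{proof}

\section{Multicritical Edge Scaling Limit}\label{sec:edge}

\subsection*{Constraints on the Miwa variables}
A real analytic $t$ is \emph{$p$-multicritical} if, for some $a\in\R$ and $b>0$,
\[
D(\theta)=a-b\theta^p+O(\theta^{p+2})\quad(\theta\to0),\qquad D(\theta)<a\quad(0<\theta\le\pi).
\]

Suppose that $H\not\equiv1$ has the form \eqref{eq:LP} with all $|\beta_j|<1$.
Then $t$ is analytic.
From $D(\theta)=2\re\big(zH'(z)/H(z)\big)$ at $z=e^{\ii\theta}$, we find $D(\theta)=d(\cos\theta)$ with
\[
d''(c)=-16\delta-\sum_j\frac{8\beta_j^2(1-\beta_j^2)}{(1+2\beta_jc+\beta_j^2)^3}.
\]
So either $d''<0$ on $[-1,1]$, or $d$ is linear and non-constant.
In both cases $d$ has a unique maximiser $c_*\in[-1,1]$.
Replacing $H(z)$ by $H(-z)$ does not change the weights, so we assume $c_*\ne-1$.
With $a=d(c_*)$, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $c_*=1$ and $d'(1)>0$. Then $t$ is $2$-multicritical with $b=d'(1)/2$.
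\item $c_*=1$ and $d'(1)=0$. Then $t$ is $4$-multicritical with $b=-d''(1)/8$.
\item $c_*=\cos\theta_*$ with $0<\theta_*<\pi$. Then $b\coloneqq-D''(\theta_*)/2>0$.
\end{enumerate}

\subsection*{Limits of the correlation functions}

\begin{proposition}\label{prop:limit}
Let $t$ be $p$-multicritical and $\eps=(bL)^{-1/(p+1)}$.
If $p=4$, fix $\tau\in\R$ and let $S=S_{4,\tau}$; otherwise let $\tau=0$ and $S=S_p$.
Set
\[
t^{(L)}=Lt+(\tau\eps^{-3},0,0,\dots),\qquad a_L=aL+2\tau\eps^{-3},\qquad x_i=\eps(k_i-a_L).
\]
As $L\to\infty$, we have $\eps^{-n}\rho(k_1,\dots,k_n;t^{(L)})=\rho_n^S(x_1,\dots,x_n)+o(1)$, uniformly for bounded $x_i$.
Moreover, for all large $L$ and all $n$ and $k_i$,
\begin{equation}\label{eq:bound}
\eps^{-n}|\rho(k_1,\dots,k_n;t^{(L)})|\le C^nn^{n/2}e^{-2(x_1+\dots+x_n)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Phi(\zeta)=2\sum_kt_k\sinh k\zeta-a\zeta$, so that $\Phi'(\ii\theta)=D(\theta)-a\le-c\theta^p$ for $|\theta|\le\pi$.
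In \eqref{eq:K}, put $z=e^{\eps\zeta}$ with $\zeta=1+\ii u$ and $|u|\le\pi/\eps$.
Then $\mathbb J(z)z^{-k}=e^{S^{(L)}(\zeta)-x\zeta}$, where
\[
S^{(L)}(\zeta)=L\Phi(\eps\zeta)+2\tau\eps^{-3}(\sinh\eps\zeta-\eps\zeta)\longrightarrow S(\zeta).
\]
Since $\re\Phi(\ii\theta)=0$ and $\Phi''$ vanishes to order $p-1$ at the origin,
\[
\re\Phi(\eps+\ii\theta)=\int_0^\eps\re\Phi'(v+\ii\theta)\,\dd v\le-c\eps\theta^p+C\eps^2(|\theta|+\eps)^{p-1}.
\]
The term containing $\tau$ has real part $O(1+u^2)$.
Hence $\re S^{(L)}(1+\ii u)\le C-cu^p$, with new constants.

In the Pfaffian, subtract the row and column of $k_i$ from those of $k_i+1$, and divide the resulting row and column by $\eps$.
This inserts a factor $(z^{-1}-1)/\eps\to-\zeta$ in the integrand.
With $w=e^{\eps\zeta'}$, we also have
\[
\frac{z-w}{zw-1}\to\frac{\zeta-\zeta'}{\zeta+\zeta'},\qquad\frac{\dd z}{z^2-1}=\frac{\eps\,\dd\zeta}{2\sinh\eps\zeta}\to\frac{\dd\zeta}{2\zeta}.
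\]
All these factors are bounded by $C(|\zeta|+|\zeta'|)$ on the contours.
By dominated convergence the entries tend to those of \eqref{eq:rhoS}.
They are bounded by $Ce^{-x_i-x_j}$, so Hadamard's inequality gives \eqref{eq:bound}.
\end{proof}

Case (c) is a split Fermi sea, a situation studied for Hermitian Schur measures by Walsh \cite{Wal}.
Here its two components are paired with each other.

\begin{proposition}\label{prop:split}
In case (c), let $\eps=(bL)^{-1/3}$, $t^{(L)}=Lt$ and $a_L=aL$.
The conclusions of Proposition~\ref{prop:limit} then hold with $\rho_n^S$ replaced by $\det[K_{\rm Airy}(x_i,x_j)]$.
\end{proposition}

\begin{proof}
Parametrise the upper and lower half-circles by $z=e^{\pm\ii\theta_*+\eps\zeta}$, $\zeta=1+\ii u$.
As before,
\[
\mathbb J(z)z^{-k}=e^{\pm\ii(\psi-k\theta_*)}e^{S^\pm(\zeta)-x\zeta},
\]
where $\psi$ is real and independent of $k$, $S^\pm(\zeta)\to\zeta^3/3$, and $\re S^\pm\le C-cu^2$.
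The factor $1/(z^2-1)$ is $O(|\zeta|)$, because it is at most $C/\eps$ and is large only where $|u|\ge c/\eps$.
For the same reason $1/(zw-1)=O(|\zeta|+|\zeta'|)$ when $z,w$ lie on the same half-circle, so this region contributes $O(\eps^2)$.
On opposite half-circles, $\eps/(zw-1)$ is bounded and tends to $1/(\zeta+\zeta')$.
It follows that
\[
\eps^{-1}K(k,l)=\frac{\sin((k-l)\theta_*)}{\sin\theta_*}K_{\rm Airy}(x,y)+o(1),\qquad\eps^{-1}|K(k,l)|\le Ce^{-x-y}.
\]
The quotient of sines equals $\det(v_k,v_l)$ for suitable $v_k\in\R^2$, and $\det(v_{k+1},v_k)=1$.
The Pfaffian of the leading terms is therefore that of $[K_{\rm Airy}(x_i,x_j)]\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, which is the stated determinant.
\end{proof}

\subsection*{Gap probability}
Let $S$ be $S_p$ or $S_{4,\tau}$.
Schur's identity turns \eqref{eq:rhoS} into
\begin{equation}\label{eq:rhoint}
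\rho_n^S(x)=\int_{(1+\ii\R)^{2n}}\prod_{i<j}\frac{z_i-z_j}{z_i+z_j}\prod_{l=1}^n(-z_{2l-1})e^{-x_l(z_{2l-1}+z_{2l})}\prod_i\frac{e^{S(z_i)}\dd z_i}{4\pi\ii z_i}.
\end{equation}
By Hadamard's inequality, $|\rho_n^S|$ is bounded by the right-hand side of \eqref{eq:bound}.
For $\re z_l\ge0$, define
\begin{equation}\label{eq:Theta}
\Theta_\pm(s;z_1,\dots,z_k)=\sum_{r\ge0}\frac{(\pm1)^r}{r!}\int_{(1+\ii\R)^r}\det\Big[\frac1{\zeta_i+\zeta_j}\Big]\prod_{i=1}^r\Big(e^{S(\zeta_i)-s\zeta_i}\prod_{l=1}^k\frac{z_l-\zeta_i}{z_l+\zeta_i}\Big)\frac{\dd\zeta_i}{2\pi\ii}.
\end{equation}
For $k=0$ this is the Fredholm expansion of $\Theta_\pm(s)=\det(1\pm A_s)$.
Here $A_s$ acts on $L^2(0,\infty)$ with kernel $A(x+y+s)$, where $A(x)=\int_{1+\ii\R}e^{S(z)-xz}\frac{\dd z}{2\pi\ii}$ is the higher Airy function.

Integrate \eqref{eq:rhoint} over $x_l>s$ and antisymmetrise in the $z_i$.
This produces a second copy of Schur's Pfaffian, and Cauchy's determinant gives
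\begin{equation}\label{eq:even}
\frac{(-1)^n}{n!}\int_{(s,\infty)^n}\rho_n^S\,\dd x=\frac1{(2n)!}\int\det\Big[\frac1{z_i+z_j}\Big]_{i,j=1}^{2n}\prod_ie^{S(z_i)-sz_i}\frac{\dd z_i}{2\pi\ii}.
\end{equation}
If $\mathcal A_S$ exists and $\mathcal N_s$ is its number of points in $(s,\infty)$, we obtain the formula familiar from the GSE (cf.\ \cite{Kra}),
\begin{equation}\label{eq:gen}
\mathbb E\big[(1-\xi^2)^{\mathcal N_s}\big]=\tfrac12\big(\det(1+\xi A_s)+\det(1-\xi A_s)\big).
\end{equation}

\begin{lemma}\label{lem:inf}
If $\mathcal A_S$ exists, it has infinitely many points almost surely.
\end{lemma}

\begin{proof}
The operator $A_s$ is self-adjoint, and it is a contraction because $|e^S|=1$ on $\ii\R$.
Take $\xi=1/2$ in \eqref{eq:gen} and use $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$.
This gives
\[
\mathbb E\big[(3/4)^{\mathcal N_s}\big]\le\exp\big(\tfrac12|\Tr A_s|-\tfrac1{16}\Tr A_s^2\big).
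\]
As $s\to-\infty$, we have $\Tr A_s^2=\int_s^\infty(x-s)A(x)^2\dd x\to\infty$.
On the other hand,
\[
2\Tr A_s=\frac12+\mathrm{p.v.}\!\int_\R e^{S(\ii u)-\ii su}\frac{\dd u}{2\pi\ii u}
\]
stays bounded, since $\mathrm{p.v.}\int e^{\ii P(u)}\dd u/u$ is bounded over real polynomials $P$ of fixed degree \cite{SW}.
\end{proof}

We shall use two known facts.
The first is \cite[Theorem 1.1]{CCG}.
The determinant $\Theta_+\Theta_-=\det(1-A_s^2)$ is positive, and it equals $\exp(-\int_s^\infty(x-s)q(x)^2\dd x)$, where $q((-1)^{m+1}s)$ is a real pole-free solution of the $m$-th equation of the Painlev\'e II hierarchy.
The function $q$ decays faster than exponentially at $+\infty$, and
\begin{equation}\label{eq:qasym}
|q(s)|\sim\Big(|s|\Big/\binom{2m}m\Big)^{1/p}\qquad(s\to-\infty).
\end{equation}
The second is \cite[Results 2.4 and 2.15, Lemma 2.9]{Kra}: the overall sign of $q$ may be chosen so that
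\begin{equation}\label{eq:ratio}
\Theta_-(s)/\Theta_+(s)=\exp\Big(-\int_s^\infty q(x)\,\dd x\Big).
\end{equation}

\subsection*{The three edges}

\begin{theorem}\label{thm:edge}
Let $H\not\equiv1$ have the form \eqref{eq:LP} with all $|\beta_j|<1$, normalised so that $c_*\ne-1$.
For a positive integer $L$, define $\eps$, $t^{(L)}$ and $a_L$ as in Proposition~\ref{prop:limit} in cases (a) and (b), and as in Proposition~\ref{prop:split} in case (c).
Then $\mathbb W(\,\cdot\,;t^{(L)})$ is a probability measure.
For each fixed $k$, as $L\to\infty$, the vector $(\eps(\nu_i-a_L))_{i\le k}$ converges in law to the $k$ largest points of
\[
\text{(a) the GSE edge process }\mathcal A_{S_2},\qquad\text{(b) }\mathcal A_{S_{4,\tau}},\qquad\text{(c) the GUE edge process}.
\]
In particular, $\mathcal A_{S_{4,\tau}}$ exists for every $\tau\in\R$.
\end{theorem}

\begin{proof}
The function $H(z)^Le^{\tau\eps^{-3}z}$ has the form \eqref{eq:LP}, so Proposition~\ref{prop:pos} applies.
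Count the points of $\eps(X(\nu)-a_L)$ in finitely many disjoint intervals which are bounded below.
By Propositions~\ref{prop:limit} and~\ref{prop:split}, the joint factorial moments of these counts converge.
By \eqref{eq:bound}, the limiting moments have an entire generating function.
Hence the counts converge in law to those of a point process, which has the limiting correlation functions and is determined by them.
This process has finitely many points above any level.
It has infinitely many points in all, by Lemma~\ref{lem:inf} or, in case (c), by the classical theory.
Its $k$ largest points are therefore the limit of the first $k$ rows.
The last assertion follows because case (b) occurs, as the next example shows.
\end{proof}

\begin{example}
Let $t=(1,-g,0,\dots)$ with $g\ge0$, so that $D(\theta)=2\cos\theta-4g\cos2\theta$.
For $g=0$ this is the Poissonised measure of fixed-point-free involutions \cite{BR}.
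\begin{center}
\begin{tabular}{c|c|c|c}
&centre of $\nu_1$&scale&edge\\\hline
$g<1/8$&$(2-4g)L$&$((1-8g)L)^{1/3}$&GSE\\
$g=1/8$&$3L/2$&$(L/4)^{1/5}$&symplectic $4$-Airy\\
$g>1/8$&$(4g+\frac1{8g})L$&$((8g-\frac1{8g})L)^{1/3}$&GUE
\end{tabular}
\end{center}
\end{example}

\begin{theorem}\label{thm:quartic}
Let $\chi_1\ge\chi_2\ge\cdots$ be the points of $\mathcal A_{S_{4,\tau}}$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\mathbb P(\chi_1\le s)=\cosh\Big(\frac12\int_s^\infty q\,\dd x\Big)\exp\Big(-\frac12\int_s^\infty(x-s)q^2\,\dd x\Big),
\]
where the function $q$ in \eqref{eq:ratio} solves
\[
q''''-10q^2q''-10q(q')^2+6q^5-\tau(q''-2q^3)+sq=0.
\]
\item In the sense of finite-dimensional distributions, $(\tau^{-1/3}\chi_i)_i$ tends to the GSE edge process as $\tau\to+\infty$, and $(|2\tau|^{-1/3}(\chi_i-\tau^2/4))_i$ tends to the GUE edge process as $\tau\to-\infty$.
\item For no $\tau$ is the process determinantal with a continuous Hermitian kernel.
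\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine \eqref{eq:gen} at $\xi=1$ with the two facts quoted above.

(ii) As in Theorem~\ref{thm:edge}, it suffices to prove convergence of the rescaled Pfaffians, with entries bounded by $Ce^{-x-y}$.
For $\tau\to+\infty$, substitute $z=\tau^{-1/3}\zeta$ with $\zeta=1+\ii u$.
Then $S=\zeta^3/3-\tau^{-5/3}\zeta^5/5$ has real part at most $C-u^2/2$, and dominated convergence applies.

For $\tau\to-\infty$, put $u_*=\sqrt{|\tau|/2}$ and $\eps=|2\tau|^{-1/3}$, so that $S'(z)-\tau^2/4=-(z^2+u_*^2)^2$.
Parametrise the two halves of the line $\re z=\eps$ by $z=\pm\ii u_*+\eps\zeta$, $\zeta=1+\ii u$.
Up to an imaginary constant, $S(z)-\tau^2z/4$ tends to $\zeta^3/3$, and its real part is at most $C-u^2/4$.
Also $u_*/|z|=O(|\zeta|)$.
As in Proposition~\ref{prop:split}, only opposite halves contribute, and
\[
\frac{u_*}{\eps}B(x,y)=\sin(u_*(x-y))\,K_{\rm Airy}\big(\eps(x-\tau^2/4),\eps(y-\tau^2/4)\big)+o(1).
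\]
The same holds after applying $u_*^{-1}\partial_x$, $u_*^{-1}\partial_y$ or both, with the derivatives acting on the sine only.
The Pfaffian again reduces to the determinant of the Airy kernel.

(iii) After antisymmetrisation, the integrand of $\rho_2^S(x,y)$ in \eqref{eq:rhoint} contains the determinant with columns $e^{-xz_i}$, $z_ie^{-xz_i}$, $e^{-yz_i}$, $z_ie^{-yz_i}$.
Hence $\rho_2^S(x,y)=O((x-y)^4)$.
A continuous Hermitian correlation kernel would give unit vectors $v_x$, on an interval where $\rho_1^S>0$, with $1-|\langle v_x,v_y\rangle|^2=O((x-y)^4)$.
The projection onto $v_x$ would have zero derivative, so $\rho_2^S$ would vanish on an open set.
Being analytic, it would vanish identically, contrary to Lemma~\ref{lem:inf}.
\end{proof}

\section{Obstruction to Higher Multicriticality}\label{sec:nogo}

\begin{theorem}\label{thm:nogo}
Let $p=2m\ge6$.
No point process has the correlation functions $\rho_n^{S_p}$.
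If $t$ is real, analytic and $p$-multicritical, then $\mathbb W(\,\cdot\,;Lt)$ takes a negative value for all sufficiently large $L$.
\end{theorem}

The second assertion follows from the first.
Indeed, non-negative weights along a sequence $L\to\infty$ would produce $\mathcal A_{S_p}$, by Proposition~\ref{prop:limit} and the proof of Theorem~\ref{thm:edge}.

From now on $S=S_p$.
If $\mathcal A_S$ existed, then
\[
J_n(y_1,\dots,y_n;s)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(s,\infty)^k}\rho^S_{n+k}(y,x)\,\dd x
\]
would be the density for its points in $(s,\infty)$ to be exactly $y_1,\dots,y_n$.
This \emph{Janossy density} is continuous, so it would be non-negative for all $y_l>s$.
We show that it is not.

\subsection*{Integral representation of the Janossy density}
Applying the computation \eqref{eq:even} to the variables $x$ alone, we find
\begin{equation}\label{eq:J}
J_n=\int\frac{(\Theta_++\Theta_-)(s;z_1,\dots,z_{2n})}2\prod_{i<j}\frac{z_i-z_j}{z_i+z_j}\prod_{l=1}^n(-z_{2l-1})e^{-y_l(z_{2l-1}+z_{2l})}\prod_i\frac{e^{S(z_i)}\dd z_i}{4\pi\ii z_i}.
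\end{equation}
Let $\Omega=\{\re z>0\}$ and $\Delta(z)=\prod_{i<j}(z_j-z_i)$.
For $z\in\Omega$ and a large parameter $\Lambda$, put
\[
\kappa=\frac1{2\cdot4^m}\binom{2m}m,\quad s=-2\kappa\Lambda^p,\quad N=\Lambda^{p+1},\quad\sigma=\sqrt{z^2+1},\quad E(z)=\int_0^1\sqrt{z^2+v^2}\,\dd(v^p).
\]

\begin{lemma}\label{lem:wall}
There are analytic functions $g_\Lambda$ on $\Omega$, real on $(0,\infty)$, symmetric analytic functions $R_\Lambda$ on $\Omega^{2n}$, and constants $C_\Lambda>0$, such that
\[
(\Theta_++\Theta_-)(s;\Lambda z_1,\dots,\Lambda z_{2n})=C_\Lambda R_\Lambda(z)\prod_ie^{Ng_\Lambda(z_i)}.
\]
Uniformly in large $\Lambda$, the function $g_\Lambda$ is bounded and $\Delta R_\Lambda$ is polynomially bounded.
As $\Lambda\to\infty$, $g_\Lambda(z)\to\kappa(E(z)-z)$ and $R_\Lambda$ tends to a function without zeros, both locally uniformly.
\end{lemma}

\begin{proof}
For the moment let $s$ be a free variable, and write $'$ for $\partial_s$.
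The functions $\psi_\pm(z)=e^{-zs/2}\Theta_\pm(s;z)/\Theta_\pm(s)$ satisfy
\begin{equation}\label{eq:Fay}
\psi_\pm''=\Big(\frac{z^2}4-2(\log\Theta_\pm)''\Big)\psi_\pm,\qquad
\frac{\Theta_\pm(s;z_1,\dots,z_k)}{\Theta_\pm(s)}=\frac{\Wr(\psi_\pm(z_1),\dots,\psi_\pm(z_k))}{\Wr(e^{-z_1s/2},\dots,e^{-z_ks/2})}.
\end{equation}
To see this, replace the integrals in \eqref{eq:Theta} by finite Riemann sums.
Then $\Theta_\pm$ become multi-soliton KdV tau functions, and each $z_l$ acts as a Miwa shift.
In that setting \eqref{eq:Fay} consists of Sato's formula for the wave function and the Wronskian form of the Fay identity \cite{AvM}.
After clearing denominators, Hadamard's inequality allows us to pass to the limit.

A variable $z_l=0$ in \eqref{eq:Theta} exchanges $\Theta_+$ and $\Theta_-$.
Taking $(z_1,z_2)=(z,0)$ in \eqref{eq:Fay} and using \eqref{eq:ratio}, we get
\begin{equation}\label{eq:Dirac}
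\psi_\pm'=\pm q\psi_\pm-\tfrac z2\psi_\mp .
\end{equation}
Write $\psi_\pm=e^{-zs/2}(U\mp V)$.
Then $U'=-qV$ and $V'=zV-qU$, and $(U,V)\to(1,0)$ as $s\to+\infty$.
Since $(|U|^2-|V|^2)'=-2\re z\,|V|^2$, we have $|U|^2-|V|^2\ge1$ on $\Omega$.
Thus $\mu=V/U$ satisfies
\begin{equation}\label{eq:Ric}
|\mu|<1,\qquad\mu'=z\mu+q(\mu^2-1),\qquad U(s,z)=\exp\int_s^\infty q(x)\mu(x,z)\,\dd x.
\end{equation}
We reduce the Wronskian by the two differential equations, and obtain
\begin{equation}\label{eq:red}
\Theta_\pm(s;z_1,\dots,z_{2n})=\Theta_\pm(s)\prod_iU(s,z_i)\,\frac{\det\big[z_i^{2l}(1\mp\mu_i),\;z_i^{2l+1}(1\pm\mu_i)\big]_{0\le l<n}}{\Delta(z)},
\end{equation}
where $\mu_i=\mu(s,z_i)$ and $i$ labels the rows.

Exchanging the labels $\pm$ changes the signs of $q$ and $\mu$, so we may assume $q>0$ near $-\infty$.
Fix $v\in(0,1]$ and $z\in\Omega$, and consider $x\mapsto\mu(-2\kappa\Lambda^pv^p+x/\Lambda,\Lambda z)$.
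By \eqref{eq:qasym} and \eqref{eq:Ric}, these functions are locally equicontinuous.
Every limit solves $\mu'=z\mu+\frac v2(\mu^2-1)$ on $\R$, with $|\mu|\le1$.
The fixed points are $(\pm\sqrt{z^2+v^2}-z)/v$, the first inside and the second outside the unit circle.
All non-constant solutions tend to the second as $x\to+\infty$.
Hence the limit is the first.

Now take $s=-2\kappa\Lambda^p$ and $g_\Lambda(z)=N^{-1}\int_s^\infty q(x)\mu(x,\Lambda z)\,\dd x$.
This is bounded by \eqref{eq:qasym}, and it tends to $\kappa(E(z)-z)$ by dominated convergence.
Take $C_\Lambda=\Theta_+(s)$, and read off $R_\Lambda$ and its bound from \eqref{eq:red}.
We have $\Theta_-/\Theta_+\to0$ by \eqref{eq:ratio}, and $\mu(s,\Lambda z)\to\sigma-z$.
For $\mu=\sigma-z$ one has $z(1+\mu)/(1-\mu)=\sigma+1$.
Since $z^2=\sigma^2-1$, the determinant becomes a Vandermonde determinant in the $\sigma_i$, and
\[
R_\Lambda(z)\to\prod_i(1-\sigma_i+z_i)\prod_{i<j}\frac{z_i+z_j}{\sigma_i+\sigma_j}\ne0 .
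\]
Vitali's theorem makes these limits locally uniform.
\end{proof}

For $Y>0$ and $\eta\in\R^n$, we place the points at $y_l=\Lambda^p(Y-\kappa)+\eta_l/\Lambda$.
They lie in $(s,\infty)$ for large $\Lambda$.
Introduce the symmetric entire function of $z_1,\dots,z_{2n}$
\[
W(z;\eta)=\det\big[e^{-\eta_lz_i},\;z_ie^{-\eta_lz_i}\big]_{1\le l\le n}\big/\Delta(z).
\]
It is real when the multiset $\{z_i\}$ is invariant under conjugation.
Rescaling and antisymmetrising \eqref{eq:J}, we arrive at
\begin{equation}\label{eq:Jscaled}
J_n=C'_\Lambda\int\frac{R_\Lambda(z)}{\prod_iz_i\prod_{i<j}(z_i+z_j)}\,\Delta(z)^2\,W(z;\eta)\prod_ie^{N\varphi_{Y,\Lambda}(z_i)}\,\dd z_i .
\end{equation}
Here $C'_\Lambda\ne0$, each variable runs over a vertical line in $\Omega$, and
\[
\varphi_{Y,\Lambda}(z)=S(z)+g_\Lambda(z)-(Y-\kappa)z\;\longrightarrow\;\varphi_Y(z)\coloneqq S(z)+\kappa E(z)-Yz .
\]

\subsection*{Competing saddle points}
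The function $E'$ is bounded and continuous on $\overline\Omega$.
From $\int_0^1(1-v^2)^{-1/2}\dd(v^p)=1/(2\kappa)$ we get $\kappa\re E'(\ii u)\le u^p/2$, and so $\re\varphi_Y'(\ii u)\le-Y-u^p/2$.
Thus $\varphi_Y$ has finitely many saddle points in $\Omega$.
Also, for small $\delta_0>0$, the downward gradient flow of $\re\varphi_Y$ preserves the half-plane $\re z\ge\delta_0$.

The usual steepest descent decomposition can therefore be made inside $\Omega$.
It replaces the vertical line by an integer combination of short descent arcs through saddle points of a common height $\re\varphi_Y$, together with strictly lower paths whose unbounded parts are rays in the valleys of $S$.
The height and the coefficients are uniquely determined.
We call a saddle point \emph{dominant} if its arcs occur with a non-zero coefficient.
The set of dominant saddle points is invariant under conjugation.
It is non-empty, because the two ends of the line lie in different valleys.

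The hypothesis $p\ge6$ enters only through the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:saddle}
Let $p\ge6$.
There is $Y_0>0$ for which all dominant saddle points are simple, and those with $\im z\ge0$ can be listed as $\omega_0,\dots,\omega_r$, with $r\ge1$, so that
\[
\re\omega_0>\re\omega_1>\dots>\re\omega_r,\qquad\im\omega_j>0\ \text{ and }\ \im\omega_j\ne\im\omega_0\quad(j\ge1).
\]
\end{lemma}

For $j\ge1$, let $z^{(j,n)}$ be the $2n$-tuple consisting of $\omega_j$, $\overline\omega_j$ and $n-1$ copies of each of $\omega_0$, $\overline\omega_0$.
If $\omega_0$ is real, it thus appears $2n-2$ times.

\begin{lemma}\label{lem:tune}
For every $n\ge2$ there are $j\ge1$, a sequence $\Lambda\to\infty$, values $Y_\Lambda\to Y_0$ and constants $C''_\Lambda\ne0$ such that, for every $\eta\in\R^n$,
\[
J_n/C''_\Lambda\longrightarrow W(z^{(j,n)};\eta)\qquad\text{at }Y=Y_\Lambda .
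\]
\end{lemma}

\begin{proof}
Let $k$ be the multiplicity of $\omega_0$ in $z^{(j,n)}$.
For $Y$ near $Y_0$ and $\Lambda$ large, $\varphi_{Y,\Lambda}$ has a simple critical point $\tilde\omega_i$ near each $\omega_i$.
Set
\[
\gamma_i(Y)=\frac N{\log N}\re\big(\varphi_{Y,\Lambda}(\tilde\omega_0)-\varphi_{Y,\Lambda}(\tilde\omega_i)\big),\qquad\text{so that}\quad
\frac{\dd\gamma_i}{\dd Y}=-\frac N{\log N}\re(\tilde\omega_0-\tilde\omega_i).
\]
We have $\gamma_0=0$ and $\gamma_i(Y_0)=o(N/\log N)$.
Hence $\min_{i\ge1}\gamma_i$ lies in $[k-\frac23,k-\frac13]$ on an interval of length at least $c\log N/N$, at distance $o(1)$ from $Y_0$.
The slopes are distinct, so two of the $\gamma_i$ are within $\vartheta$ of each other only on a set of length $O(\vartheta\log N/N)$.
Fix a small $\vartheta\in(0,\frac13)$.
Passing to a subsequence, we can then choose $j$ and $Y_\Lambda$ with
\[
k-\tfrac23\le\gamma_j\le k-\tfrac13,\qquad\gamma_i\ge\gamma_j+\vartheta\quad(i\ne0,j).
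\]

In \eqref{eq:Jscaled}, use the steepest descent decomposition for $Y_0$, with the arcs moved slightly so as to pass through the $\tilde\omega_i$ and their conjugates.
Divide by $C'_\Lambda e^{2nN\re\varphi_{Y,\Lambda}(\tilde\omega_0)}$.
By Lemma~\ref{lem:wall}, terms in which some variable lies on a lower path are exponentially small in $N$.
In the other terms, the $2n$ variables are distributed among the dominant saddle points.
Owing to $\Delta(z)^2$, a group of $h$ variables at $\omega_i$, or at $\overline\omega_i$, contributes $O(N^{-h^2/2-h\gamma_i})$.
In other words, the $h$-th variable placed there adds the cost $h-\frac12+\gamma_i$ to the exponent of $1/N$.

Every variable of the distribution $z^{(j,n)}$ costs at most $\gamma_j+\frac12$.
Every place left unoccupied costs at least $\gamma_j+\frac12+\vartheta$.
All other distributions are therefore smaller in order by a factor $N^{-\vartheta}$.
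For $z^{(j,n)}$, Laplace's method gives $W(z^{(j,n)};\eta)+o(1)$, multiplied by the above power of $N$, by a phase, and by a non-zero constant.
This constant is made of the coefficients of the arcs, the limit of $R_\Lambda$, rational functions of the saddle points, a multinomial coefficient and Gaussian integrals $\int\Delta(u)^2e^{-c|u|^2}\dd u$.
None of these multipliers depends on $\eta$.
\end{proof}

\subsection*{A sign change}
The last ingredient uses the interpolation theory of Pick and Loewner \cite{Don}, in a form which we prove directly.

\begin{lemma}\label{lem:Pick}
For each $j\ge1$ and all sufficiently large $n$, the function $\eta\mapsto W(z^{(j,n)};\eta)$ takes both signs.
\end{lemma}

\begin{proof}
Take $\eta_l=-(l-1)h$ with $h>0$, and write $w_i=e^{hz_i}$.
Loewner's identity states that
\[
\det[w_i^l,\;z_iw_i^l]_{0\le l<n}=\pm\prod_{i\le n<i'}(w_i-w_{i'})\,\det\Big[\frac{z_i-z_{i'}}{w_i-w_{i'}}\Big]_{i\le n<i'},
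\]
with a sign depending only on $n$.
It follows by passing to the Lagrange basis at $w_1,\dots,w_n$ and taking a Schur complement.
When $z_{n+i}=\overline z_i$, it gives
\begin{equation}\label{eq:Loewner}
W=\pm\frac{\Delta(w)}{\Delta(z)}\cdot\frac1{|\Delta(w_1,\dots,w_n)|^2}\det\Big[\frac{z_i-\overline z_{i'}}{w_i-\overline w_{i'}}\Big]_{i,i'\le n}.
\end{equation}

Put $a_0=e^{h\omega_0}$ and $a_1=e^{h\omega_j}$; their moduli differ.
Call $h$ \emph{admissible} if $\im a_1>0$ and, unless $\omega_0$ is real, $\im a_0>0$.
For such $h$, let $z_1,\dots,z_{n-1}\to\omega_0$ and $z_n=\omega_j$ in \eqref{eq:Loewner}.
The quotient $\Delta(w)/\Delta(z)$ is a squared modulus times $\prod_{i\le n}\im w_i/\im z_i$, and its limit is positive.

Let $\ell(w)=(\operatorname{Log}w+2\pi\ii M)/h$ be the branch with $\ell(a_0)=\omega_0$.
Here $M\ge0$ is an integer, and $M=0$ if $\omega_0$ is real.
In the space $L^2\big(h^{-1}(2M+1_{x<0})\dd x\big)$, the functions $e_w(x)=1/(x-w)$ satisfy
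\[
\langle e_w,e_{w'}\rangle=\frac{\ell(w)-\overline{\ell(w')}}{w-\overline{w'}}\qquad(\im w,\im w'>0).
\]
They depend analytically on $w$ in the upper half-plane and near $a_0$.
Thus $W(z^{(j,n)};\eta)$ has the sign of $\pm\det\Pi_n$, where the sign $\pm$ depends only on $n$ and $\Pi_n$ is the following Hermitian matrix.
Its leading block is the Gram matrix of the first $n-1$ Taylor coefficients of $e_w$ at $a_0$.
Its last column consists of the first $n-1$ Taylor coefficients at $a_0$ of
\[
G(w)=\frac{\ell(w)-\overline\omega_j}{w-\overline a_1},
\]
followed by the diagonal entry $\im\omega_j/\im a_1$.

\step{Small $h$}
Such $h$ are admissible, and $\ell(a_1)=\omega_j$.
Then $\Pi_n$ is the Gram matrix of linearly independent functions, the last one being $e_{a_1}$.
So $\det\Pi_n>0$ for all $n$.

\step{Large $h$}
By Dirichlet's theorem there are arbitrarily large $h_0$ with both $h_0\im\omega_0$ and $h_0\im\omega_j$ as close to $2\pi\mathbb Z$ as we wish.
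Adding a fixed small number to $h_0$, we find an admissible $h$ with $h|\im\omega_j-\im\omega_0|>\pi$.
For this $h$ we have $\ell(a_1)\ne\omega_j$.

Suppose that $\det\Pi_n\ge0$ for infinitely many $n$.
The Schur complement of the leading block is then non-negative.
So there are vectors $v_n$ with $\|v_n\|^2\le\im\omega_j/\im a_1$ such that $\langle e_w,v_n\rangle$ and $G(w)$ share their first $n-1$ Taylor coefficients at $a_0$.
A weak limit $v$ satisfies $\langle e_w,v\rangle=G(w)$ on the whole upper half-plane.
At $w=a_1$, the Cauchy--Schwarz inequality gives
\[
|\ell(a_1)-\overline\omega_j|^2\le4\im\ell(a_1)\,\im\omega_j .
\]
This is equivalent to $|\ell(a_1)-\omega_j|^2\le0$, a contradiction.
Hence $\det\Pi_n<0$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Choose $n$ so large that Lemma~\ref{lem:Pick} holds for all $j=1,\dots,r$.
For the index $j$ supplied by Lemma~\ref{lem:tune}, choose $\eta$ and $\eta'$ at which $W(z^{(j,n)};\cdot)$ has opposite signs.
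The quotient of the two corresponding values of $J_n$ tends to a negative number.
So one of these values is negative for large $\Lambda$, and $\mathcal A_{S_p}$ does not exist.
\end{proof}

\appendix
\section{Saddle Points of the Action}\label{app}

We prove Lemma~\ref{lem:saddle}.
The saddle points are the solutions in $\Omega$ of $f(z)=Y$, where $f(z)=(-1)^{m+1}z^p+\kappa E'(z)$.

\step{Step 1: identities}
Rescaling $v$ in the definition of $E$ gives $zE'=(p+1)E-p\sigma$.
Hence $(p+1)\varphi_Y-z\varphi_Y'=p(\kappa\sigma-Yz)$, and at a saddle point
\begin{equation}\label{eq:crit}
\varphi_Y=\frac p{p+1}(\kappa\sigma-Yz),\qquad z\varphi_Y''=p\Big(Y-\frac{\kappa z}\sigma\Big).
\end{equation}
In $\Omega$, the quotient $z/\sigma$ is real only for real $z$.
So non-real saddle points are simple.

We may write $z=\sinh(\alpha+\ii\beta)$ and $\sigma=\cosh(\alpha+\ii\beta)$, with $\alpha>0$ and $|\beta|<\pi/2$.
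The numbers $\re z$ and $\re\sigma$ determine $\alpha$ and $|\beta|$.
By \eqref{eq:crit}, two saddle points with the same height and the same real part are therefore equal or conjugate.

\step{Step 2: inequalities}
Put $\zeta=z^2$.
The formula
\[
\frac z{\sqrt{z^2+v^2}}=\frac2\pi\int_0^{\pi/2}\frac{\zeta\,\dd\phi}{\zeta+v^2\sin^2\phi}
\]
shows that $\kappa E'(z)=\int\frac{\zeta}{\zeta+\lambda}\,\mathfrak m(\dd\lambda)$ for a positive measure $\mathfrak m$ on $[0,1]$.
Let $Q(\zeta)=\int\lambda|\zeta+\lambda|^{-2}\,\mathfrak m(\dd\lambda)$.
Then $\kappa\im E'=Q(\zeta)\im\zeta$ and $Q(\zeta)\ge Q(|\zeta|)$.
As $Q$ is positive and decreasing on $(0,\infty)$, there is a unique $z_c>0$ with $Q(z_c^2)=mz_c^{2m-2}$.

In the open first quadrant, $|\im\zeta^m|<m|\zeta|^{m-1}\im\zeta$.
Consequently, for $z=|z|e^{\ii\theta}$ with $0<\theta<\pi/2$,
\begin{equation}\label{eq:imf}
\im f(z)>0\qquad\text{if}\quad|z|\le z_c\quad\text{or}\quad(-1)^{m+1}\sin p\theta\ge0 .
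\end{equation}
Also $Q(\zeta)\le m|\zeta|^{m-1}$ at every non-real saddle point.

Let $z,z'$ be saddle points for the same $Y$, each non-real or equal to $z_c$.
By the Cauchy--Schwarz inequality,
\[
|\zeta^m-\zeta'^m|=\kappa|E'(z)-E'(z')|\le\sqrt{Q(\zeta)Q(\zeta')}\,|\zeta-\zeta'|\le m|\zeta\zeta'|^{(m-1)/2}|\zeta-\zeta'| .
\]
With $z/z'=e^{X+\ii\phi}$, this reads $|\sinh m(X+\ii\phi)|\le m|\sinh(X+\ii\phi)|$.
In particular,
\begin{equation}\label{eq:two}
\sinh^2mX\le m^2(\sinh^2X+\sin^2\phi).
\end{equation}

\step{Step 3: inner and outer saddle points}
By \eqref{eq:imf}, no saddle point lies on the rays $\arg z=\pm\pi/p$.
Call a saddle point \emph{inner} if it lies between these rays, and \emph{outer} otherwise.

Let $m$ be odd.
Inner saddle points are real by \eqref{eq:imf}, and $f'>0$ on $(0,\infty)$.
So there is exactly one, $x(Y)$, and it is simple.

Let $m$ be even.
By \eqref{eq:imf}, outer saddle points have $|\arg z|>2\pi/p$.
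Along the upper ray, $f-Y$ travels from $-Y$ to $+\infty$ through the upper half-plane.
The argument principle then gives exactly two inner saddle points.
On $(0,\infty)$, $f$ is concave, with its maximum $Y_c$ at $z_c$.
The two points form a conjugate pair for $Y>Y_c$ and merge at $z_c$ for $Y=Y_c$.
For $Y<Y_c$ they are real, and we call the smaller one $x(Y)$.
The larger one is never dominant.
Indeed, its descent arc is real and so is fixed by conjugation, while conjugation reverses the vertical line.

\step{Step 4: a change of dominance}
As $Y\to0$, we have $x(Y)\to0$.
For small $Y$, every point of the upper half of the line $\re z=x(Y)$ then satisfies $|z|\le z_c$ or $\arg z\ge\pi/2-\pi/p$.
By \eqref{eq:imf}, $\re\varphi_Y$ decreases strictly along this half-line.
So $x(Y)$ is the only dominant saddle point.

For any $Y$, every deformation of the vertical line crosses the ray $\arg z=\pi/2-\pi/p$.
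Since $\re E\ge0$, on this ray
\[
\re\varphi_Y\ge\Big(\frac{|z|^{p+1}}{p+1}-Y|z|\Big)\sin\frac\pi p\ge-\frac p{p+1}Y^{1+1/p}\sin\frac\pi p .
\]
This is a lower bound for the height of the dominant saddle points.
As $Y\to\infty$, all saddle points have $|z|\sim Y^{1/p}$.
By \eqref{eq:crit}, the inner ones have height at most $-\frac p{p+1}Y^{1+1/p}(\cos\frac\pi p+o(1))$.
Since $\cos\frac\pi p>\sin\frac\pi p$ for $p\ge6$, the dominant saddle points are outer for large $Y$.

Let $Y_0\in(0,\infty)$ be the infimum of the $Y$ for which some outer saddle point is dominant.
For $Y$ near $Y_0$, the decomposition for $Y_0$ needs to be changed only near its dominant saddle points.
So every dominant saddle point for $Y$ is close to one for $Y_0$.
It follows that both inner and outer saddle points are dominant at $Y_0$.

\step{Step 5: simplicity}
We must exclude that $m\ge4$ is even and $Y_0=Y_c$.
In that case an outer saddle point $z=\sinh(\alpha+\ii\beta)$, of argument $\theta>\pi/m$, has the same height as $z_c=\sinh\alpha_c$.
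By \eqref{eq:crit}, $Y_c=\kappa\tanh\alpha_c$, and equality of the heights means $\cosh(\alpha-\alpha_c)\cos\beta=1$.
Hence $\tan\beta=|\sinh(\alpha-\alpha_c)|$.

If $\alpha\le\alpha_c$, then
\[
|z|=(\sinh^2\alpha+\sin^2\beta)^{1/2}\le\sinh\alpha+\sinh(\alpha_c-\alpha)\le z_c,
\]
contrary to \eqref{eq:imf}.
If $\alpha>\alpha_c$, then $\tan\theta=\coth\alpha\tan\beta$ gives
\[
e^X\coloneqq\frac{|z|}{z_c}\ge\frac{\sinh\alpha}{\sinh\alpha_c}\ge1+\coth\alpha_c\,\sinh(\alpha-\alpha_c)\ge1+\tan\theta .
\]
Thus $\sinh X\ge\tan\theta/(1+\tan\theta)\ge\sin\theta/\sqrt2$, and \eqref{eq:two} yields $\sinh mX\le\sqrt3\,m\sinh X$.
On the other hand, $mX\ge m\log(1+\pi/m)\ge4\log(1+\pi/4)>2.3$.
Therefore
\[
\frac{\sinh mX}{m\sinh X}=\frac1m\sum_{l=0}^{m-1}\cosh((m-1-2l)X)\ge1+\frac{(m^2-1)X^2}6>1.8>\sqrt3,
\]
a contradiction.

\step{Step 6: conclusion}
All dominant saddle points at $Y_0$ are now known to be simple.
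By Step 3, exactly one inner one, $\omega_0$, has $\im\omega_0\ge0$.
Let $\omega_1,\dots,\omega_r$ be the outer ones in the upper half-plane.
The real parts of $\omega_0,\dots,\omega_r$ are distinct by Step 1.
For $Y$ near $Y_0$, the dominant saddle points are the highest of their continuations, together with the conjugates.
The height of $\omega_i$ has derivative $-\re\omega_i$ in $Y$.
As no outer point is dominant for $Y<Y_0$, the point $\omega_0$ has the largest real part.

It remains to show that $\im\omega_j\ne\im\omega_0$ for $j\ge1$.
This is clear if $\omega_0$ is real.
Otherwise $m\ge4$ is even, $\arg\omega_0<\pi/p$ and $\arg\omega_j>2\pi/p$.
Equal imaginary parts would give $e^X\coloneqq|\omega_0/\omega_j|>2\cos(\pi/8)$, and so $X>0.6$.
Then
\[
\frac{\sinh mX}m\ge\frac{\sinh4X}4=\sinh X\cosh2X\cosh X>\cosh X,
\]
which contradicts \eqref{eq:two}.\qed

\end{document}
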